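# Bonuses in Place of Repositioning for Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A vehicle sharing firm with $N$ parking sites can pay a crew to move vehicles, or it can post origin-destination bonuses and let customers move them. We ask how much is lost by using bonuses alone when demand may have arbitrary temporal dependence.

**Academic/Practical relevance:** He, Hu and Zhang (2020) optimize crew repositioning under temporally dependent demand and leave the design of bonuses open. The pricing guarantees we know for general vehicle networks assume independent arrivals.

**Methodology:** We count crew travel, customer walking and lost trips as costs, and treat payments as transfers. Walking and crew travel are measured in the same metric, a lost trip costs at least its length, and trips take no time. The firm learns each customer's trip and value after she has chosen, and may then update its prices. Our scheme simulates a centralized policy and prices the difference between the simulated and real fleets by voltages in an electrical network.

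**Results:** With $S\ge 6N$ spare vehicles and no crew, posted prices cost at most $1+8N/S$ times as much as any given centralized policy. This holds in every metric, on every demand path, and for every horizon and fleet size. With an unchanged fleet of $C\ge16N$ vehicles, the expected loss against the optimal policy is at most $7\sqrt{N/C}$ times the expected value of demand. In every geodesic city, both rates are optimal up to constants for worst-case demand distributions, even if the firm knows the distribution and keeps its crew. For fixed destinations, the first guarantee extends to end-of-period returns, with more spares by a factor logarithmic in the spread of trip values.

**Managerial implications:** Under these assumptions, the worst-case cost of decentralization is governed by the number of spare vehicles per site, whatever the city's geometry.

**Key words:** fleet repositioning; vehicle sharing; posted prices; temporal dependence; effective resistance.

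---

## 1. Introduction

A vehicle that ends a one-way trip in the wrong place can be brought back in two ways. An employee can drive it, or a customer can be paid to start or end her trip a little out of her way. The second way needs no staff, but the firm gives up control. It must announce its bonuses before it knows who will arrive, and each customer then does what suits her.

He, Hu and Zhang (2020) study the first way. They document temporal dependence in car2go demand and build repositioning policies that exploit it. They close by asking for a pricing scheme that would do the crew's job, such as Mobike's bonuses that depend on origin and destination.

These two themes interact. If arrivals are independent, the firm can charge each trip its effect on the value function, and customers will act optimally. If they are dependent, each arrival also carries news about later demand. The best vehicle for a customer then depends on something she does not care about, and no menu of prices need reproduce the optimal decision.

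We determine the size of this loss up to constant factors. In the model of Section 3, walking and crew travel share one metric, trips are instantaneous and worth at least their length, and a customer's type is revealed after her choice.

In Section 4 we show that any centralized policy can be replaced by posted prices with $O(N/\varepsilon)$ spare vehicles, at no more than $1+\varepsilon$ times its cost. The bound holds path by path and has no additive term. It therefore applies to stochastic and distributionally robust objectives alike. We also bound the loss when no vehicles are added.

In Section 5 we prove matching lower bounds for every arrangement of sites in a geodesic city. We then treat end-of-period returns, as in He et al. (2020), and private walking rates.

## 2. Literature Review

He et al. (2020) and Benjaafar et al. (2022) study repositioning by the firm. Pfrommer et al. (2014) and Tihanyi and Belgioioso (2026) compute customer incentives by model-based control and evaluate them in simulation.

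Several papers prove guarantees for pricing in general networks. Banerjee et al. (2022) show that static prices attain a fraction $C/(C+N-1)$ of the optimum under stationary Poisson arrivals; see also Elmachtoub and Shi (2026). Balseiro et al. (2021) and Kanoria and Qian (2024) analyze state-dependent controls under independent arrivals. Our benchmark is an arbitrary history-dependent policy, and our first guarantee is relative to its cost, which may be a small part of the value of demand.

Our proofs use several existing ideas. Steering queues by the gradient of a potential is the backpressure method, for which Neely (2010) gives additive guarantees on arbitrary sample paths. Emek et al. (2020) chase the state of a reference pricing policy with additive regret. The electrical network of Lemma 1 is due to Coppersmith et al. (1993), who used it to design random walks; we prove it by the argument of Kiefer and Wolfowitz (1960). Jehiel and Moldovanu (2001) show that interdependent values obstruct efficient implementation, and Jackson and Sonnenschein (2007) show that linking decisions relaxes incentive constraints. Our lower bound borrows the adverse selection idea of Glosten and Milgrom (1985).

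The closest work is that of Cohen et al. (2015, 2019), who ask when posted prices can do as well as online algorithms. They give competitive prices for the $k$-server problem on lines and trees, and for two servers in any metric. Bender et al. (2020) and Arndt et al. (2023) study parking on trees and lines. The latter also track a simulated set of servers. These papers use no spare capacity, and some use less information than we do, so our results do not subsume theirs. We show that a fixed number of spares per site, on average, gives one reduction for all policies and all metrics, with a factor arbitrarily close to one.

## 3. Fleet Pricing Problem

The city is a metric space with distance $s$. Vehicles park at $N\ge2$ distinct sites $[N]$, with distances $s_{ij}$. We write $\mathbf e_i$ for the $i$th unit vector, $x(A)=\sum_{i\in A}x_i$, and $H=\{\mathbf z\in\mathbb R^N:\sum_i z_i=0\}$.

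A finite, exogenous sequence of customers arrives. A customer's *type* $(o,o',v)$ consists of an origin and a destination anywhere in the city, and a value $v\ge s(o,o')$. This inequality is analogous to the cost condition in Lemma 1 of He et al. (2020). Let $V$ be the sum of all customers' values.

A customer has two kinds of *options* $a$, each with a cost $c(a)$ and an effect $\mathbf g(a)$ on the stock.

- She may ride from a nonempty site $i$ to any site $j$. Then $c(i,j)=s(o,i)+s(j,o')$ and $\mathbf g(i,j)=\mathbf e_j-\mathbf e_i$.
- She may leave. Then $c(\emptyset)=v$ and $\mathbf g(\emptyset)=\mathbf 0$.

Until Section 5.2, each trip ends before the next customer arrives. We compare two ways to run the system. Each chooses its initial integer stock and may randomize.

A *central policy* may have a crew move vehicles before each arrival, at cost $s_{ij}$ per vehicle. It then sees the customer's type and dictates her option. It may use the whole history.

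A *pricing scheme* has no crew. Before each arrival it posts a price $P(i,j)$ for every pair of sites; a negative price is a bonus. The customer minimizes $c(a)+P(a)$, where $P(\emptyset)=0$, and breaks ties by a fixed order of the options. The firm learns her type only afterwards.

In both cases, total cost is crew cost plus the costs $c(a)$ of the options taken. For a set $\mathbb F$ of distributions of the customer sequence and a fleet size $C$, define

$$Z^{\rm cen}_C(\mathbb F)=\inf_{\text{central policies}}\ \sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}[\text{cost}],\qquad Z^{\rm pr}_C(\mathbb F)=\inf_{\text{pricing schemes}}\ \sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}[\text{cost}].$$

Our upper bounds hold for any tie-breaking. They also hold if crew costs are asymmetric or time-varying, provided they are at least $s_{ij}$.

### 3.1. Temporally Independent Demand

The following standard observation shows that any loss from pricing under a known distribution comes from temporal dependence.

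**Proposition 1.** *Suppose that under $\mathbb P$ the number of customers is fixed, their types are independent, and $\mathbb E[V]<\infty$. Then $Z^{\rm pr}_C(\{\mathbb P\})=Z^{\rm cen}_C(\{\mathbb P\})$.*

*Proof:* See Appendix A.1.

## 4. Voltage Pricing

We run a given central policy on a simulated fleet and raise prices where the real fleet falls behind it. Two requirements compete. Prices must respond gently, so that one customer barely changes the price difference between nearby sites. They must also respond strongly enough to send customers to a distant vehicle once the nearby spares are gone. One network meets both requirements at all distance scales.

### 4.1. The Network

Given conductances $\kappa_{ij}=\kappa_{ji}\ge0$, let

$$L=\sum_{i<j}\kappa_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)'.$$

If $L$ is invertible on $H$, put $Q(\mathbf h)=\mathbf h'L^{-1}\mathbf h$ for $\mathbf h\in H$. Thus $Q(\mathbf e_i-\mathbf e_j)$ is the effective resistance between $i$ and $j$.

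**Lemma 1** (Coppersmith et al. 1993). *There are conductances for which $L$ is positive definite on $H$ and*

$$\sum_{i<j}\kappa_{ij}s_{ij}=N-1,\qquad Q(\mathbf e_i-\mathbf e_j)\le s_{ij}\quad\text{for all }i,j.$$

*Proof:* See Appendix A.2.

We fix these conductances. They are found once, by maximizing the concave function $\log\det L|_H$.

### 4.2. The Prices

Fix $b>1$. Place $\sigma_i$ spare vehicles at site $i$, where $\sigma_i$ is any integer with

$$\sigma_i\ge b\sum_{j\ne i}\kappa_{ij}s_{ij}. \tag{1}$$

By Lemma 1, this requires at most $2b(N-1)+N$ spares in total.

Let $\mathbf y$ be the simulated stock and $\mathbf x$ the real stock, which starts at $\mathbf y+\boldsymbol\sigma$. The *shortage* is $\mathbf z=\mathbf y+\boldsymbol\sigma-\mathbf x\in H$. Define

$$\Phi(\mathbf z)=\max\Big\{\mathbf u'\mathbf z-\tfrac b2\,\mathbf u'L\mathbf u\ :\ \mathbf u\in H,\ \ u_i-u_j\le s_{ij}\ \ \forall i,j\Big\}. \tag{2}$$

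Before each arrival, the *voltage scheme* applies the policy's crew moves to $\mathbf y$. It then computes the unique maximizer $\mathbf u$ of (2) and posts

$$P(i,j)=u_i-u_j.$$

After the customer has chosen, it gives her type to the simulated policy and updates $\mathbf y$.

Each price update is a concave quadratic maximization in $N$ variables. When no constraint binds, $bL\mathbf u=\mathbf z$, so the prices are voltages and the shortages are currents. For two sites, $u_1-u_2$ equals $s_{12}z_1/b$, truncated to $[-s_{12},s_{12}]$.

**Lemma 2.** *Let $\mathbf z\in H$ and let $\mathbf u$ solve (2).*

*(a) $\Phi(\mathbf z)\ge0=\Phi(\mathbf 0)$.*

*(b) $\Phi(\mathbf z+\mathbf h)\le\Phi(\mathbf z)+\mathbf u'\mathbf h+Q(\mathbf h)/(2b)$ for all $\mathbf h\in H$.*

*(c) For every site $i$, the set $A_i=\{k:u_i-u_k=s_{ik}\}$ contains $i$ and satisfies $z(A_i)\le\sigma(A_i)$.*

*Proof:* See Appendix A.3.

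Part (c) is what makes the crew unnecessary. It says that $x(A_i)\ge y(A_i)$. Whenever the simulated policy has a vehicle at $i$, some real vehicle is therefore discounted by exactly its distance from $i$.

### 4.3. Performance with Spare Vehicles

**Theorem 1.** *In the model of Section 3, fix any central policy with $C$ vehicles and any integer $S\ge3N$. The voltage scheme with $b=(S-N)/(2N-2)$ can be run with $C+S$ vehicles. On every customer sequence, and for every outcome of the policy's randomization,*

$$\mathrm{cost}(\text{scheme})\le\Big(1+\frac{4(N-1)}{S-3N+2}\Big)\,\mathrm{cost}(\text{policy}).$$

*Proof:* See Appendix A.4.

Thus $\lceil 3N+4N/\varepsilon\rceil$ spares give the factor $1+\varepsilon$. Their number and placement do not depend on the policy, the demand, the horizon or $C$. Taking expectations gives the next statement.

**Corollary 1.** *If $S\ge6N$, then $Z^{\rm pr}_{C+S}(\mathbb F)\le(1+8N/S)\,Z^{\rm cen}_C(\mathbb F)$ for every ambiguity set $\mathbb F$.*

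### 4.4. Performance with the Same Fleet

The firm can also take the spares out of its existing fleet, at the cost of the trips they would have served.

**Theorem 2.** *In the model of Section 3, let $C\ge16N$ and $\rho=\sqrt{N/C}$. For every central policy with $C$ vehicles there is a randomized pricing scheme with $C$ vehicles such that, on every customer sequence,*

$$\mathbb E[\mathrm{cost}(\text{scheme})]\le(1+2\rho)\,\mathbb E[\mathrm{cost}(\text{policy})]+5\rho V.$$

*In particular, $Z^{\rm pr}_C(\{\mathbb P\})\le Z^{\rm cen}_C(\{\mathbb P\})+7\rho\,\mathbb E_{\mathbb P}[V]$ for every $\mathbb P$.*

*Proof:* See Appendix A.5.

## 5. Tightness and Extensions

### 5.1. The Optimality of Both Rates

A city is *geodesic* if any two points are joined by a path whose length is their distance. Connected two-way road networks and convex planar regions are examples.

**Theorem 3.** *Consider the model of Section 3 with any $N\ge2$ sites in any geodesic city, and any $C\ge N$.*

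*(a) For every $S\ge0$ there is a distribution $\mathbb P$ with*

$$Z^{\rm pr}_{C+S}(\{\mathbb P\})\ge\Big(1+10^{-4}\frac{N}{S+N}\Big)Z^{\rm cen}_C(\{\mathbb P\})>0.$$

*(b) There is a distribution $\mathbb P$ with $0<\mathbb E_{\mathbb P}[V]<\infty$ and*

$$Z^{\rm pr}_C(\{\mathbb P\})\ge Z^{\rm cen}_C(\{\mathbb P\})+10^{-4}\sqrt{N/C}\ \mathbb E_{\mathbb P}[V].$$

*Both statements remain true if pricing schemes may also use the crew.*

*Proof:* See Appendix A.6.

For $S\ge6N$, the worst-case ratio is therefore $1+\Theta(N/S)$ in every geodesic city, with absolute constants.

In the construction, a vehicle at each of at least half the sites has a shadow value that follows a random walk. A customer's exact position reveals the next step. She stands slightly closer to a site just when its vehicles are about to gain value, so prices cannot steer her the right way. Spares recover part of this loss by exploiting the occasional resets of the walk, and the trade-off gives the rate $N/S$.

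### 5.2. Extension: end-of-period returns

In He et al. (2020), a vehicle serves at most one trip per period. We now impose that rule on both systems. Customers are grouped into periods, and a rented vehicle is unavailable until the period ends. Each destination is a site, where the vehicle must be returned.

**Theorem 4.** *In this model, suppose all values lie in a known interval $[\underline v,\bar v]$ with $\underline v>0$, and let $0<\varepsilon\le1$. For every central policy there is a pricing scheme with*

$$O\Big(\frac N\varepsilon\ln\big(1+2\bar v/\underline v\big)\Big)$$

*spare vehicles whose cost is at most $1+\varepsilon$ times the policy's cost on every customer sequence.*

*Proof:* See Appendix A.7.

Read the lost-sales penalties of He et al. (2020) as customer values, and suppose that these penalties and their crew costs are at least $s_{ij}$. Theorem 4 then covers every policy for the whole-vehicle version of their model. Examples are the optimal dynamic policy and any rounding of their robust policy.

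### 5.3. Extension: private walking rates

Suppose each customer's cost of a trip is $\omega\,(s(o,i)+s(j,o'))$, where $\omega\in[1/\Lambda,1]$ is part of her type. In Appendix A.4, inequality (3) still holds, and the right side of (4) is multiplied by $\Lambda$. The factor becomes $(b+\Lambda)/(b-\Lambda)$ for $b>\Lambda$. Hence $O(\Lambda N/\varepsilon)$ spares give the factor $1+\varepsilon$ for $0<\varepsilon\le1$.

## 6. Conclusion

In our model, posted bonuses can replace both the crew and central assignment. Under known independent demand they lose nothing. Under arbitrary temporal dependence, the worst-case ratio in a geodesic city is $1+\Theta(N/S)$ with $S\ge6N$ spares. With an unchanged fleet, the worst-case loss is a fraction $\Theta(\sqrt{N/C})$ of the value of demand.

Several questions remain. The constants in our upper and lower bounds are far apart, and Theorem 1 does not cover $S<3N$. We have not shown that the logarithm in Theorem 4 is needed. Our objective is real cost, and we do not bound the firm's bonus payments. It would also be useful to know what is possible when the firm observes only choices and never learns types.

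---

# Online Supplement

## Appendix A: Proofs

### A.1. Proof of Proposition 1

With $T$ customers, let $J_{T+1}=0$ and

$$J_t(\mathbf x)=\mathbb E\min_a\{c_t(a)+J_{t+1}(\mathbf x+\mathbf g(a))\},$$

where $a$ ranges over the available options. This is the value function without a crew.

We claim that $J_t(\mathbf x)\le J_t(\tilde{\mathbf x})+s_{kl}$ whenever $\tilde{\mathbf x}=\mathbf x-\mathbf e_k+\mathbf e_l\ge\mathbf 0$. Use backward induction, and consider the best option in state $\tilde{\mathbf x}$. If it picks up at $l$, pick up at $k$ in state $\mathbf x$. This costs at most $s_{kl}$ more, and the next states coincide. Otherwise the same option is available in $\mathbf x$, and the induction hypothesis applies to the next states.

Crew moves therefore never help, and $J_t$ is also the value function with a crew. The prices $P(a)=J_{t+1}(\mathbf x+\mathbf g(a))-J_{t+1}(\mathbf x)$ make customer $t$ choose a minimizer in the recursion. □

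### A.2. Proof of Lemma 1

View $L$ as an operator on $H$. Maximize $\det L$ over the compact set $\{\boldsymbol\kappa\ge\mathbf 0:\sum_{i<j}\kappa_{ij}s_{ij}=N-1\}$. Strictly positive conductances give a positive determinant, so the optimal $L$ is positive definite.

For $i\ne j$, the operator $\tilde L=\frac{N-1}{s_{ij}}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)'$ comes from a feasible point. The derivative of $\log\det$ from $L$ toward $\tilde L$ is thus nonpositive:

$$0\ge\operatorname{tr}\big(L^{-1}(\tilde L-L)\big)=(N-1)\,\frac{Q(\mathbf e_i-\mathbf e_j)}{s_{ij}}-(N-1).\qquad\square$$

### A.3. Proof of Lemma 2

(a) The vector $\mathbf 0$ is feasible in (2), and $L$ is positive definite on $H$.

(b) Let $F$ be the objective of (2). Optimality gives $(\mathbf z-bL\mathbf u)'\mathbf d\le0$ whenever $\mathbf u+\mathbf d$ is feasible. For such $\mathbf d$ we have $F(\mathbf u+\mathbf d)\le\Phi(\mathbf z)-\frac b2\mathbf d'L\mathbf d$. Hence

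$$\Phi(\mathbf z+\mathbf h)\le\Phi(\mathbf z)+\mathbf u'\mathbf h+\max_{\mathbf d\in H}\big\{\mathbf d'\mathbf h-\tfrac b2\mathbf d'L\mathbf d\big\}.$$

The last maximum equals $Q(\mathbf h)/(2b)$.

(c) Clearly $i\in A_i$. Suppose $k\in A_i$ and $u_k-u_l=s_{kl}$. Then $u_i-u_l=s_{ik}+s_{kl}\ge s_{il}$, so $l\in A_i$. Thus every constraint $u_k-u_l\le s_{kl}$ with $k\in A_i$ and $l\notin A_i$ is slack.

We may therefore raise $\mathbf u$ slightly on $A_i$, subtract a constant to return to $H$, and remain feasible. Since $\mathbf z-bL\mathbf u\in H$, optimality gives

$$z(A_i)\le b\sum_{k\in A_i}(L\mathbf u)_k=b\sum_{k\in A_i}\sum_{l\neq k}\kappa_{kl}(u_k-u_l)\le\sigma(A_i).$$

The last step uses $u_k-u_l\le s_{kl}$ and (1). □

### A.4. Proof of Theorem 1

The choice of $b$ gives $b>1$ and $2b(N-1)+N=S$. So (1) can be met with exactly $S$ spares. We follow $\Phi(\mathbf z)$, which starts at zero.

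*Crew moves.* A simulated move from $i$ to $j$ adds $\mathbf e_j-\mathbf e_i$ to $\mathbf z$. By Lemmas 1 and 2(b),

$$\Delta\Phi\le u_j-u_i+s_{ij}/(2b)\le(1+1/b)\,s_{ij}.$$

*Customers.* Let $a$ be the customer's choice and $a^*$ the policy's. The price of any option is $-\mathbf u'\mathbf g(\cdot)$. We first show that

$$c(a)-\mathbf u'\mathbf g(a)\le c(a^*)-\mathbf u'\mathbf g(a^*). \tag{3}$$

This is immediate if $a^*=\emptyset$. If $a^*=(i,j)$, then $y_i\ge1$, and Lemma 2(c) gives $x(A_i)\ge y(A_i)\ge1$. So the customer could have chosen $(k,j)$ for some $k\in A_i$. For that option,

$$c(k,j)+u_k-u_j\le c(i,j)+s_{ik}+u_k-u_j=c(i,j)+u_i-u_j.$$

This proves (3).

The shortage changes by $\mathbf h=\mathbf g(a^*)-\mathbf g(a)$. We next show that

$$Q(\mathbf h)\le2\,\big(c(a)+c(a^*)\big). \tag{4}$$

If $a=(k,l)$ and $a^*=(i,j)$, then Lemma 1 and the triangle inequality give

$$Q(\mathbf h)\le2Q(\mathbf e_k-\mathbf e_i)+2Q(\mathbf e_j-\mathbf e_l)\le2(s_{ik}+s_{jl})\le2\big(c(a)+c(a^*)\big).$$

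If one option is $(i,j)$ and the other is $\emptyset$, then

$$Q(\mathbf h)\le s_{ij}\le s(i,o)+s(o,o')+s(o',j)\le c(i,j)+v.$$

If both are $\emptyset$, then $\mathbf h=\mathbf 0$. This proves (4).

Lemma 2(b), (3) and (4) now give

$$(1-1/b)\,c(a)+\Delta\Phi\le(1+1/b)\,c(a^*).$$

Sum over all customers and crew moves. Since $\Phi$ ends nonnegative, the scheme's cost is at most the policy's cost times

$$\frac{b+1}{b-1}=1+\frac{4(N-1)}{S-3N+2}.\qquad\square$$

### A.5. Proof of Theorem 2

Let $S=\lceil3\sqrt{NC}\rceil$. We have $\rho\le1/4$ and $\sqrt{NC}\ge8$. Hence $S\ge12N$ and $S/C\le25\rho/8<1$.

Label the policy's vehicles, and let it always use the lowest label available at a site. Delete a uniformly random set of $S$ labels, chosen independently of everything else. Define a reduced policy that simulates the original one. It carries out the moves and trips of the remaining vehicles, and dictates $\emptyset$ to customers who were assigned a deleted vehicle.

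The reduced policy has $C-S$ vehicles. Its expected cost is at most $\mathbb E[\mathrm{cost}(\text{policy})]+(S/C)V$. Apply Theorem 1 to it with $S$ spares. The factor is at most $1+16N/(3S)\le1+2\rho$. Since $(1+2\rho)\cdot25\rho/8\le5\rho$, the first claim follows.

Dictating $\emptyset$ to everyone costs $V$. Thus $Z^{\rm cen}_C(\{\mathbb P\})\le\mathbb E_{\mathbb P}[V]$, which gives the second claim. □

### A.6. Proof of Theorem 3

Fix $S\ge0$ and an integer $K\ge64(S+N)/N$. Put

$$\delta=\frac1{4K},\qquad\eta=\frac1{128K},\qquad p=\frac2{K^2}.$$

**Step 1: Sites.** Let $\ell_i=\min_{j\ne i}s_{ij}$ and $\ell_{\min}=\min_i\ell_i$. In a minimum spanning tree of the sites, each $i$ has a neighbor $n(i)$ at distance $\ell_i$. Two-color this tree and let $A$ be a largest color class. Then $M=|A|\ge N/2$, and $n(i)\notin A$ for $i\in A$. The tree has an edge of length $\ell_{\min}$, so some $i_0\in A$ has $\ell_{i_0}=\ell_{\min}$.

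Let $\mu=(\sum_{i\in A}1/\ell_i)^{-1}$. Then $f_i=\mu/\ell_i$ is a probability distribution on $A$.

Each $i\in A$ has a state $\theta_i\in\{0,\delta,\dots,1/2\}$, initially $1/4$. Call $i$ *active* if $0<\theta_i<1/2$. Define shadow values $\psi_i=\theta_i\ell_i$ on $A$, and $\psi_i=0$ elsewhere. Since $0\le\psi_k\le\ell_k/2$,

$$|\psi_k-\psi_l|\le s_{kl}/2\quad\text{for all }k,l. \tag{5}$$

**Step 2: Demand.** A *direct* customer from site $k$ to site $l$ has type $(k,l,s_{kl})$. There are $R$ rounds, each with three stages. All random draws are independent.

1. *Signal.* Draw $i$ from $f$ and a fair sign $\xi$. If $i$ is inactive, nothing happens. Otherwise a *signal customer* arrives, with destination $n(i)$ and value $\ell_i$. Her origin lies on a fixed shortest path from $i$ to $n(i)$, at distance $\big(\frac{1-\theta_i}2-\eta\xi\big)\ell_i$ from $i$. If $\xi=-1$, a direct customer from $n(i)$ to $i$ follows. Finally, $\theta_i$ changes by $\delta\xi$.
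2. *Reset.* Draw a fresh site $j$ from $f$. With probability $p$, set $\theta_j=1/4$.
3. *Rush.* With probability $pf_{i_0}$, there arrive $C-N$ direct customers from $n(i_0)$ to $i_0$, and then $C-N$ in the opposite direction.

Let $m_j=\mathbb E(\theta_j-1/4)^2$. One round replaces $m_j$ by at most $(1-pf_j)(m_j+f_j\delta^2)$. By induction, $m_j\le\delta^2/p=1/32$. By Markov's inequality, each site of $A$ is active at the start of each round with probability at least $1/2$.

**Step 3: A central policy.** Start with one vehicle at each site and $C-N$ more at $n(i_0)$. Give each direct customer her own trip, at no cost. Give a signal customer the option $(n(i),n(i))$ if $\xi=1$, and $(i,n(i))$ if $\xi=-1$.

The policy can read $i$ and $\xi$ from her origin. Indeed, $i$ is her unique nearest site, and $\eta$ is less than half the spacing of the possible values of $(1-\theta_i)/2$.

The policy's stock is restored by the end of every stage. Write $\mathrm{cost}^*$ for its cost. A signal customer costs it at most $\ell_i$, and $\sum_{i\in A}f_i\ell_i=M\mu$. Therefore

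$$\mathbb E[\mathrm{cost}^*]\le RM\mu,\qquad \mathbb E[V]\le R\big(\tfrac32M\mu+2Cp\mu\big). \tag{6}$$

**Step 4: Accounting.** Fix a pricing scheme with $C+S$ vehicles, possibly with a crew, and let $\mathbf x$ be its stock. An *action* is a customer's choice or a crew move. Each crew move is counted in the stage of the customer it precedes; moves after the last customer only add cost and can be ignored.

An action with cost $c$ and effect $\mathbf g$ has *adjusted cost* $c-\boldsymbol\psi'\mathbf g$. The *regret* of a customer's choice is its adjusted cost minus that of the central policy's option. The regret of a crew move is its adjusted cost.

The central policy's effects sum to zero within each stage, before $\boldsymbol\psi$ changes. Its adjusted costs therefore sum to $\mathrm{cost}^*$. The quantity $\boldsymbol\psi'\mathbf x\ge0$ changes by $\boldsymbol\psi'\mathbf g$ at each action and by $\Delta\boldsymbol\psi'\mathbf x$ at each update of $\boldsymbol\psi$. Telescoping gives

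$$\mathrm{cost}-\mathrm{cost}^*\ \ge\ \sum\text{regrets}-\sum_{\text{updates}}\Delta\boldsymbol\psi'\mathbf x-\tfrac14(C+S)\max_i\ell_i. \tag{7}$$

We record two bounds on regret.

*Crew moves and direct customers.* By (5), a crew move from $k$ to $l$ has regret at least $s_{kl}/2$. A direct customer from $k$ to $l$ has regret at least $s_{kl}/2$ if she leaves, and at least $(s_{kk'}+s_{ll'})/2$ if she chooses $(k',l')$.

*Signal customers.* The central policy's option has adjusted cost $(\frac{1+\theta_i}2+\eta)\ell_i$. Every pickup site $k$ satisfies

$$s(o,k)+\psi_k\ge\big(\tfrac{1+\theta_i}2-\eta\big)\ell_i.$$

For $k=i$ this is direct, and for $k\ne i$ it follows from $s(o,k)\ge\ell_i-s(o,i)$. Returning at $l$ adds $s_{l,n(i)}-\psi_l\ge s_{l,n(i)}/2$. Leaving has adjusted cost $\ell_i$. Her regret is therefore at least $-2\eta\ell_i$, and at least $\ell_i/2-2\eta\ell_i$ if she returns the vehicle at $i$.

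**Step 5: The signal stage.** Condition on the past, on the scheme's randomness, and on an active $i$. Let $I_\xi=1$ if the signal customer with sign $\xi$ picks up at $i$, and $I_\xi=0$ otherwise.

Both possible customers face the same prices and stock. Changing $\xi$ from $-1$ to $1$ lowers the cost of every option with pickup $i$ by $2\eta\ell_i$, and lowers no cost by more. If such an option was chosen, it remains optimal and no new option becomes optimal. As ties follow a fixed order, $I_1\ge I_{-1}$.

Write the change in $x_i$ over the stage as $-I_\xi+\mathbb 1\{\xi=-1\}+D$. Only three kinds of actions contribute to $D$:

- a crew move to or from $i$;
- a return at $i$ by the signal customer;
- a choice by the direct customer that does not raise $x_i$ by one.

Each contributes at most 2 in absolute value. By Step 4, each adds at least $\ell_i/2$ to our lower bound on regret. The total regret of the stage is thus at least $|D|\ell_i/4-2\eta\ell_i$.

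Let $x_i^0$ be the stock at the start of the stage. The update term in (7) is

$$-\delta\ell_i\xi\,\big(x_i^0-I_\xi+\mathbb 1\{\xi=-1\}+D\big).$$

The part containing $x_i^0$ has mean zero. The part containing $D$ is covered by the regret, since $\delta\le1/4$. The rest has mean $\frac12\delta\ell_i(I_1+1-I_{-1})\ge\delta\ell_i/2$.

Now average over $i$ and the past, using Step 2. The signal stage contributes to (7), in expectation, at least

$$M\mu\,(\delta/4-2\eta)=\frac{3M\mu}{64K}.$$

**Step 6: The reset and the rush.** Let $\mathbf x$ be the stock after the signal stage. A reset at $j$ raises $\psi_j$ by at most $\ell_j/4$. The reset therefore contributes at least $-p\mu\,x(A)/4$ in expectation.

Suppose a rush occurs. In its first half, let $e$ count the crew moves and the customers who do not take their own trip. Site $n(i_0)$ starts with at most $C+S-x(A)$ vehicles. At least $C-N-e$ customers remove one, and at most $e$ actions add one. Hence $2e\ge x(A)-S-N$.

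Each of these $e$ actions has regret at least $\ell_{\min}/2$, and every other action in the rush has nonnegative regret. Since $f_{i_0}\ell_{\min}=\mu$, the rush contributes at least $p\mu\,(x(A)-S-N)/4$ in expectation.

We have $S+N\le KN/64\le KM/32$. The two stages together thus contribute at least

$$-\frac{p\mu(S+N)}4\ge-\frac{M\mu}{64K}.$$

**Step 7: Conclusion.** Each round contributes at least $M\mu/(32K)$ to (7) in expectation. Choose $R$ large enough to absorb the last term of (7); this choice does not depend on the scheme. Then every scheme satisfies

$$\mathbb E[\mathrm{cost}]\ge\mathbb E[\mathrm{cost}^*]+\frac{RM\mu}{64K}.$$

For (a), take $K=\lceil64(S+N)/N\rceil\le65(S+N)/N$ and use the first bound in (6). The optimal central cost is positive, because every option of the first signal customer has positive cost.

For (b), take $S=0$ and $K=\lceil64\sqrt{C/N}\rceil\le65\sqrt{C/N}$. Then $2Cp\le N/1024\le M/512$, so (6) gives $\mathbb E[V]\le2RM\mu$. The excess cost is at least $\mathbb E[V]/(128K)\ge10^{-4}\sqrt{N/C}\,\mathbb E[V]$. □

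### A.7. Proof of Theorem 4

Let $b=2+3/\varepsilon$ and $\beta=1/(3b)$. For integers $w$, define

$$\tau(w)=\underline v\,\big((1+\beta)^{\max(w,0)}-1\big),\qquad G(w)=\sum_{k<w}\tau(k).$$

Then $\tau(w)-\tau(w-1)\le\beta\,(\tau(w-1)+\underline v)$. Let $W$ be the least integer with $\tau(W)>2\bar v$. It satisfies $W\le1+4b\ln(1+2\bar v/\underline v)$.

Place $\sigma_i+W$ spares at site $i$, with $\sigma_i$ the least integer satisfying (1). Their total is of the stated order.

Count each rented vehicle at its destination in $\mathbf x$ and $\mathbf y$, and put $\mathbf z=\mathbf y+\boldsymbol\sigma+W\mathbf 1-\mathbf x$. Let $w_j$ be the number of real vehicles currently rented with destination $j$, minus the same number in the simulation. With $\mathbf u$ from (2), post

$$P(i,j)=u_i-u_j+\tau(w_j).$$

*Availability.* Write $\gamma(a)=c(a)-\mathbf u'\mathbf g(a)$. For a customer with destination $j$,

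$$\gamma(i,j)\ge s(o,i)-s_{ij}\ge-s(o,j)\ge-v. \tag{8}$$

She therefore leaves if $w_j=W$. Since $w_j$ rises only when a real customer rides, $w_j\le W$ at all times.

Lemma 2(c) gives $x(A_i)-y(A_i)\ge W|A_i|\ge w(A_i)$. So $A_i$ contains at least as many idle real vehicles as idle simulated ones. As in Appendix A.4, whenever the policy dictates a trip $a^*$, the customer has an available trip $\tilde a$ with $\gamma(\tilde a)\le\gamma(a^*)$.

*One customer.* Let $a$ be her choice, let $w=w_j$ before she arrives, and let $\Delta G$ be the change in $G(w_j)$. We claim that

$$\gamma(a)-\gamma(a^*)+\Delta G\le c(a)/b. \tag{9}$$

- If she rides in both systems, or leaves in both, then $\gamma(a)\le\gamma(a^*)$ and $\Delta G=0$.
- If she rides only in the real system, then $\gamma(a)+\tau(w)\le v=\gamma(a^*)$ and $\Delta G=\tau(w)$.
- If she rides only in the simulation, put $r=v-\gamma(a^*)$. Her refusal gives $r\le\tau(w)$, and (8) gives $r\le2v$. The left side of (9) is $r-\tau(w-1)$. If this is positive, then $\tau(w-1)<2v$, and so

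$$r-\tau(w-1)\le\beta\,(\tau(w-1)+\underline v)\le3\beta v=c(a)/b.$$

This proves (9).

*Summation.* Let $\Psi=\Phi(\mathbf z)+\sum_jG(w_j)$, which starts at zero and is never negative. By Lemma 2(b), (4) and (9), each customer satisfies

$$(1-2/b)\,c(a)+\Delta\Psi\le(1+1/b)\,c(a^*).$$

A simulated crew move raises $\Psi$ by at most $1+1/b$ times its cost. At the end of a period, $\mathbf z$ is unchanged and every $w_j$ becomes zero, so $\Psi$ does not rise. Summing gives the factor $(b+1)/(b-2)=1+\varepsilon$. □
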